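\documentclass[10pt,aps,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Circular Coloring of Random Regular Graphs with Many Colors:\\
a First-Order Transition Located by the Maximum Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In circular coloring an edge is satisfied when its endpoints carry consecutive colors on a cycle of length $q$. Schmidt, Guenther and Zdeborov\'a predicted with the cavity method that, for many colors, this model orders discontinuously on random regular graphs. We prove that it does, for every fixed degree $d\ge3$ and every sufficiently large fixed $q$, and we show that the replica symmetric transition temperature is wrong at leading order. The transition occurs at inverse temperature $(\log q)/m+O(1)$, where $m<d/2$ is the maximum cut per node. The replica symmetric solution orders already by $(2/d)\log q+1$. The paramagnetic free energy is exact up to the true transition, where the satisfied edges jump from a small fraction of the graph to nearly a maximum cut. The main step is to show that, up to a sublinear error, no subgraph of a random regular graph is more frustrated than the whole graph. We also prove that for odd $q$ the ground state energy approaches that of two colors exponentially in $q$ and no faster, and that for large $q$ annealing stays disordered for exponential time in a range of temperatures below the transition.
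\end{abstract}

\maketitle

\section{Introduction}

The cavity method gives detailed phase diagrams for spin models on random graphs, and a large body of mathematical work asks which parts of them are exact. Here we ask this for \emph{circular coloring}, whose phase diagram was computed by Schmidt, Guenther and Zdeborov\'a \cite{SGZ}.

Let $G=(V,E)$ be a uniformly random simple $d$-regular graph on $N$ nodes, with $d\ge3$. A coloring is a vector $s\in\mathbb Z_q^V$. It \emph{satisfies} the edge $uv$ if $s_u-s_v=\pm1$. Let $A(s)$ be the number of satisfied edges. The energy and the Gibbs measure at inverse temperature $\beta$ are
\[
\mathcal H(s)=|E|-A(s),\qquad \mu_\beta(s)=e^{-\beta\mathcal H(s)}/Z(\beta).
\]
We write $e_q=\min_s\mathcal H(s)/N$ for the ground state energy and $M=mN$ for the size of a maximum cut of $G$. Thus $e_2=d/2-m$. Throughout, $d$ and $q$ are fixed as $N\to\infty$, and $o(\cdot)$ refers to this limit. The letters $c,C$ denote positive constants that depend only on $d$.

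Belief propagation has a paramagnetic fixed point, with free entropy
\begin{equation}
\phi_{\rm para}(\beta)=\log q+\frac d2\log\Big[e^{-\beta}+\frac2q(1-e^{-\beta})\Big].
\end{equation}
For large $q$ and low temperature, Ref.~\cite{SGZ} finds another fixed point, concentrated on a few neighboring colors. Comparing the two free energies gives the replica symmetric (RS) transition line, which for $d=3$ is of first order when $q>18$. That paper also finds the ordered fixed point unstable to replica symmetry breaking at large $q$. This leaves open where the model really orders, and whether it does so in a single jump. We answer both questions for large $q$.

\subsection{Context in mathematics}

Most rigorous work on this model concerns the existence of a coloring that satisfies every edge, that is, of a homomorphism to the cycle $C_q$. Hatami \cite{Hatami} excluded one for random cubic graphs and $q=7$. Sparse Erd\H{o}s--R\'enyi graphs were treated in \cite{FP,GKK}. For even $q$ one has $e_q=e_2$. For odd $q$, Ref.~\cite{SGZ} reports an unpublished proof by Molloy that $e_q$ tends to $e_2$. A rate follows from an observation used in \cite{GKK}. The satisfied edges fall into $q$ \emph{classes}, one for each pair of consecutive colors, and deleting any one class leaves a bipartite graph. Hence
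\begin{equation}\label{eq:trivial}
0\le e_2-e_q\le d/(2q).
\end{equation}

First-order transitions at large $q$ are classical for the Potts ferromagnet \cite{KS,LMMRS}. On random regular graphs they were established in \cite{DMSS,GSVY,HJP}, and metastability in \cite{meta}. Our division into two phases follows the random-cluster approach, for which the closest precedent is the work of Helmuth, Jenssen and Perkins \cite{HJP}. In the Potts ferromagnet the ground states are explicit and the RS transition point is exact. In circular coloring the ordered phase is frustrated and its ground states are unknown.

The density $m$ converges as $N\to\infty$ \cite{AL}, although we do not use this. With high probability $m\le1.39$ for $d=3$ \cite{CLMS}, and $m=d/4+O(\sqrt d)$ for large $d$ \cite{DMS}.

\subsection{Summary of the main results}

\subsubsection{A single jump from the paramagnet to a nearly maximum cut}

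\begin{theorem}\label{thm:main}
For every $d\ge3$ there is $q_0$ such that the following holds with high probability for each fixed $q\ge q_0$. There is a number $\beta_c=\beta_c(G,q)$ with
\[
\Big|\beta_c-\frac{\log q}{m}\Big|\le C
\]
that has these properties for every fixed $\eta>0$.

(a) For $0\le\beta\le\beta_c$ we have $N^{-1}\log Z(\beta)=\phi_{\rm para}(\beta)+o(1)$. If $\beta\le\beta_c-\eta$, then with $\mu_\beta$-probability $1-o(1)$ every color occupies $N/q+o(N)$ nodes, and $A(s)\le Cq^{-1/7}N$.

(b) For $\beta\ge\beta_c$ we have $0\le N^{-1}\log Z(\beta)+\beta e_q\le C$. If $\beta\ge\beta_c+\eta$, then with $\mu_\beta$-probability $1-o(1)$ we have $|A(s)-M|\le CN/\log q$, and there is a color $x_0$ such that for every $k\ge0$ at most $C(e^{-ck}+1/\log q)N$ nodes have a color at cyclic distance more than $k$ from $x_0$.
\end{theorem}

In particular the magnetization $|N^{-1}\sum_v e^{2\pi i s_v/q}|$ jumps from $o(1)$ to $1-O(1/\log q)$, and the latent heat per node is $m+O(1/\log q)$.

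We check in Section~\ref{sec:RS} that the RS solution leaves the paramagnet no later than $\beta=(2/d)\log q+1$. For large $q$ it therefore overestimates the transition temperature by a factor of at least $d/(2m)-O(1/\log q)$. The ratio $d/(2m)$ exceeds $1.07$ for $d=3$ and tends to $2$ as $d$ grows. Ref.~\cite{SGZ} saw numerically that replica symmetry breaking delays the ordering as $q$ increases at zero temperature. Theorem~\ref{thm:main} proves a delay in the temperature direction.

The difficulty is to exclude intermediate phases, in which a well-chosen part of the graph orders while the rest stays disordered. We do this in Lemma~\ref{lem:hom} without any information about the structure of maximum cuts.

\subsubsection{The ground state energy converges exponentially, and no faster}

\begin{theorem}\label{thm:gs}
For every $d\ge3$ and $\varepsilon>0$ there is $C_\varepsilon=C_\varepsilon(d)$ such that, for each fixed odd $q\ge5$, with high probability
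\[
c\,(d-1)^{-q}\le e_2-e_q\le C_\varepsilon\,(2/d+\varepsilon)^{q/2}.
\]
\end{theorem}

This determines how far \eqref{eq:trivial} can be improved, up to the constant in the exponent. The slow drift with $q$ of the cavity estimates tabulated in \cite{SGZ} cannot be the asymptotic behavior of the true energies.

\subsubsection{Annealing misses the transition}

By \emph{annealing} we mean a Markov chain that starts from a uniformly random coloring, changes at most one node per step, and whose $t$-th step preserves $\mu_{\beta_t}$, for a deterministic schedule $0\le\beta_1\le\beta_2\le\cdots$.

\begin{theorem}\label{thm:SA}
Let $d\ge3$ and $0<\varepsilon<1$, and let $q$ be fixed and sufficiently large in terms of $d$ and $\varepsilon$. There is $a>0$ such that with high probability $G$ has the following property. For every annealing with all $\beta_t\le(1-\varepsilon)\log q$, the probability of satisfying more than $\varepsilon N$ edges at some time $t\le e^{aN}$ is at most $e^{-aN}$.
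\end{theorem}

We will see that $m\ge7/6$, so for small $\varepsilon$ this range extends well beyond $\beta_c$. To leading order it reaches the paramagnetic spinodal of \cite{SGZ}, which lies at $\beta=\log q+O(1)$.

\section{Maximum Cuts of Subgraphs}

For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$, and let $\partial S$ be the number of edges leaving $S$. For $B\subseteq E$, let $\cut(B)$ be the largest number of edges of $B$ contained in a cut. Take optimal cuts of $S$ and of $V\setminus S$, and join them in the better of the two possible ways. This gives
\begin{equation}\label{eq:glue}
M\ge\cut(E(S))+\cut(E(V\setminus S))+\tfrac12\,\partial S .
\end{equation}

\subsection{Standard properties}

Put $\gamma=d/2-\sqrt{d-1}>0$. The following hold with high probability, and we assume them from now on.

\begin{itemize}
\item[(P1)] Every adjacency eigenvalue but the largest has modulus at most $d-\gamma$ \cite{Friedman}. Consequently $G$ is connected, $m\le d/2-\gamma/4$, and $\partial S\ge\gamma|S|(N-|S|)/N$ for all $S$.
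\item[(P2)] For each fixed $\ell$ there are $o(N)$ cycles of length $\ell$ \cite{Wormald}. Consequently every family of node-disjoint cycles has $o(N)$ members.
\item[(P3)] Given $\varepsilon>0$, there is $\delta=\delta(d,\varepsilon)>0$ such that $|E(S)|\le(1+\varepsilon)|S|$ whenever $|S|\le\delta N$ \cite{HLW}.
\item[(P4)] $m\ge7/6$.
\end{itemize}

For $d\ge4$, (P4) follows from the bound $M\ge|E|/2+(N-1)/4$ for connected graphs \cite{Edwards}. For $d=3$, delete $o(N)$ edges to destroy all triangles. A triangle-free graph of maximum degree three has a cut with at least $4/5$ of its edges \cite{BL}, so $m\ge6/5-o(1)$.

\subsection{No subgraph is more frustrated than the whole graph}

\begin{lemma}\label{lem:hom}
With high probability, simultaneously for all $B\subseteq E$,
\[
\cut(B)\ge\frac{M}{|E|}\,|B|-o(N).
\]
\end{lemma}

We rewire a small fraction of the edges and take a maximum cut of the new graph. We then show that, given $G$, almost all edges have nearly the same probability of being cut. Perturbing the disorder to produce many near-optimal states is an idea from Chatterjee's work on multiple valleys \cite{Chatterjee}. The reduction of symmetric low-degree polynomials to trees appears in another setting in \cite{MW}.

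\begin{proof}
We may work in the configuration model, since it is simple with probability bounded away from zero \cite{Wormald}. There are $n=dN$ half-edges, $d$ at each node. A uniform permutation $\pi\in\mathfrak S_n$ defines $G$ by pairing $\pi(2j-1)$ with $\pi(2j)$ for each $j$. Let $f_i(\pi)\in[0,1]$ be the fraction of maximum cuts of $G$ that cut the edge containing half-edge $i$. Then $\sum_if_i=2M$.

\emph{Step 1: smoothing.} Fix $\varepsilon>0$ and define operators on $L^2(\mathfrak S_n)$, with the uniform probability measure, by
\[
Rf(\pi)=n^{-2}\sum_{a,b=1}^nf((a\,b)\pi),\qquad P=e^{\varepsilon n(R-I)},
\]
where $(a\,a)$ is the identity. Thus $P$ averages over a graph $G'$ obtained from $G$ by a Poisson number, with mean $\varepsilon n$, of random transpositions of half-edges. Put $p_i=Pf_i$.

We use two facts about the isotypic components of $L^2(\mathfrak S_n)$, which are indexed by the partitions $\lambda$ of $n$. First, $R$ acts on the component $\lambda$ as the scalar
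\[
\frac1n+\frac2{n^2}\sum_{r\ge1}\sum_{t=1}^{\lambda_r}(t-r)\ \le\ \frac{\lambda_1}{n},
\]
see \cite{DS}. Second, the sum of the components with $\lambda_1\ge n-K$ is spanned by the indicators of the events
\begin{equation}\label{eq:coset}
\pi(a_1)=b_1,\ \dots,\ \pi(a_K)=b_K,
\end{equation}
see \cite{EFP}. Fix $K$, and let $g_i$ be the orthogonal projection of $p_i$ on this sum. The first fact gives
\begin{equation}\label{eq:low}
\|p_i-g_i\|_2\le e^{-\varepsilon K}.
\end{equation}

\emph{Step 2: symmetry.} Call a half-edge \emph{good} if the ball of radius $K+1$ around its node is a tree. We claim that $g_i(\pi)=g_j(\pi)$ whenever $i$ and $j$ are both good.

Let $\Gamma$ be the group of permutations of half-edges that preserve their partition into nodes. Let $\Lambda$ be the group that preserves the partition into pairs $\{2j-1,2j\}$. Then
\[
f_{\sigma(i)}(\sigma\pi\tau)=f_i(\pi)\qquad(\sigma\in\Gamma,\ \tau\in\Lambda).
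\]
Both $P$ and the projection commute with left and right multiplication, so the $g_i$ obey the same identity.

Expand $g_1$ in the indicators of \eqref{eq:coset} and average over $\Lambda$. The average of one indicator depends only on which of $b_1,\dots,b_K$ are paired with each other in $G$. Hence $g_1$ is a linear combination of indicators of events ``all pairs in $D$ are present'', where $D$ is a set of at most $K$ disjoint pairs.

Regard $D$ as a rooted \emph{pattern}. It consists of the pairs in $D$, the root half-edge $1$, and the nodes that meet these, each with its $d$ half-edges. A \emph{morphism} from the pattern to $(G,i)$ sends nodes to nodes, is a bijection on the half-edges of each node, sends pairs to pairs, and sends the root to $i$. Average the identity $g_i(\pi)=g_1(\sigma^{-1}\pi)$ over all $\sigma\in\Gamma$ with $\sigma(1)=i$. This expresses $g_i(\pi)$ as a linear combination of numbers of injective morphisms to $(G,i)$, with coefficients that do not depend on $i$.

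Every morphism factors uniquely into an identification of nodes and half-edges of the pattern, followed by an injective morphism. By induction on the number of nodes, each injective count is thus a linear combination of unrestricted morphism counts of patterns with at most $K$ pairs. An unrestricted count is a product over the components of the pattern. The components without the root contribute factors independent of $i$. If $i$ is good, the root component contributes the same factor as in the infinite $d$-regular tree. This proves the claim.

A given half-edge is good with probability $1-o(1)$. By \eqref{eq:low}, $\E|p_i-p_j|\le2e^{-\varepsilon K}+o(1)$ uniformly in $i,j$. Put $\bar p=n^{-1}\sum_ip_i$. Since $K$ is arbitrary,
\begin{equation}\label{eq:flat}
\E\sum_i|p_i-\bar p|=o(n).
\end{equation}

\emph{Step 3: the cut.} One transposition replaces at most two edges, and so changes the maximum cut by at most two. Given $G$, the expected number of its edges that are missing from $G'$ is therefore at most $2\varepsilon n$, and $\bar p\ge M/|E|-4\varepsilon$.

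Choose a uniformly random maximum cut of $G'$. Given $G$, the expected number of edges of $B$ that it cuts is at least
\[
\frac12\sum_{i\text{ in an edge of }B}p_i-2\varepsilon n\ \ge\ \frac M{|E|}|B|-4\varepsilon n-\frac12\sum_i|p_i-\bar p|.
\]
This is a lower bound on $\cut(B)$ whose error does not depend on $B$. Apply \eqref{eq:flat} and Markov's inequality, and let $\varepsilon$ tend to zero.
\end{proof}

We assume the conclusion of Lemma~\ref{lem:hom} from now on as well. It implies that a partially ordered state pays for its boundary.

\begin{lemma}\label{lem:dens}
Put $c_0=\gamma^2/(4d)$. For every $S\subseteq V$, with $|S|=xN$,
\[
\cut(E(S))\le\big[mx-c_0\,x(1-x)\big]N+o(N).
\]
\end{lemma}

\begin{proof}
The set $T=V\setminus S$ spans $(d|T|-\partial S)/2$ edges. Lemma~\ref{lem:hom} gives $\cut(E(T))\ge m|T|-(m/d)\,\partial S-o(N)$. By \eqref{eq:glue},
\[
\cut(E(S))\le m|S|-\Big(\frac12-\frac md\Big)\partial S+o(N).
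\]
Now apply both inequalities in (P1).
\end{proof}

\section{Random-Cluster Method for Circular Coloring}

Put $w=e^\beta-1$. For $F\subseteq E$, let $h(F)$ be the number of colorings of $V$ that satisfy all edges of $F$. Expanding the product over edges, as in \cite{FK,ES}, gives
\begin{equation}
\widetilde Z(\beta):=e^{\beta|E|}Z(\beta)=\sum_se^{\beta A(s)}=\sum_{F\subseteq E}w^{|F|}h(F).
\end{equation}
To sample from $\mu_\beta$, choose $F$ with weight $w^{|F|}h(F)$ and then choose uniformly a coloring that satisfies $F$.

Let $S(F)$ be the set of nodes in those components of $(V,F)$ that contain a cycle or have more than $\sqrt N$ nodes. By (P2) there are $o(N)$ such components, uniformly in $F$. Let $W_x$ be the total weight of the sets $F$ with $|S(F)|=xN$. Define
\[
L=\log q,\qquad z=\frac{2w}q,\qquad Z_0=q^N(1+z)^{|E|},\qquad
\beta_-=\frac{L-d-2}m,\qquad\beta_+=\frac{L+3}m .
\]
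Then $e^{-\beta|E|}Z_0=e^{N\phi_{\rm para}}$. For $\beta\le\beta_++1$, (P4) gives
\begin{equation}\label{eq:z}
z\le2e^{\beta}/q\le2e^4q^{-1/7}.
\end{equation}

\begin{lemma}\label{lem:W}
Let $q$ be sufficiently large. Uniformly in $0\le\beta\le\beta_++1$ and in $x$, we have $W_0\ge Z_0e^{-o(N)}$ and
\begin{equation}\label{eq:W}
W_x\le Z_0\exp\Big\{xN\big[m\beta-L+d+1-c_0\beta(1-x)\big]+o(N)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
A forest with $v$ nodes and $j$ edges has $q^{v-j}2^j$ satisfying colorings, so its weight is $q^vz^j$. Hence $W_0/Z_0$ is the probability that bond percolation with parameter $p=z/(1+z)$ has no open cycle and no component with more than $\sqrt N$ nodes.

By \eqref{eq:z} we may assume $dp\le1/2$. Comparison with a subcritical branching process shows that the condition on component sizes holds with probability $1-o(1)$. Let $n_\ell\le Nd^\ell$ be the number of cycles of length $\ell$. All the events involved are decreasing, so the Harris inequality and (P2) give
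\[
W_0/Z_0\ge(1-o(1))\prod_{\ell\ge3}(1-p^\ell)^{n_\ell}=e^{-o(N)}.
\]

For the upper bound, write $S=S(F)$ and $F_S=F\cap E(S)$. The remainder of $F$ is a forest on $V\setminus S$. Its weights sum to at most $q^{-|S|}Z_0$.

The graph $(S,F_S)$ is determined by one root in each of its $o(N)$ components, together with $d$ bits for each node met in an exploration from the roots. So there are at most $2^{d|S|}e^{o(N)}$ choices for it. Each has at most $2^{|S|}q^{o(N)}$ satisfying colorings. If it has any, deleting the smallest class of one of them shows that
\[
|F_S|\le\cut(E(S))+d|S|/(2q).
\]
Finally, use $w\le e^\beta$ and Lemma~\ref{lem:dens}. For large $q$ we have $\beta d/(2q)\le1$, and $(d+1)\log2+1\le d+1$. This gives \eqref{eq:W}.
\end{proof}

\section{Colorings of Low Energy}

An \emph{arc} is a nonempty proper set of consecutive colors. Fix a coloring $s$. Let $S$ be the set of nodes with colors in a given arc, and let $b(S)$ be the number of satisfied edges leaving $S$. The arc and its complement are paths in $C_q$. So the satisfied edges inside $S$ form a bipartite graph, and so do those inside $V\setminus S$. By \eqref{eq:glue},
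\begin{equation}\label{eq:arc}
b(S)\ge\tfrac12\,\partial S+A(s)-M .
\end{equation}

\begin{lemma}\label{lem:loc}
Let $q$ be sufficiently large, and let $A(s)\ge M-\zeta N$ with $\zeta\ge0$. There is a color $x_0$ such that, for every $k\ge0$, at most $C(e^{-ck}+\zeta)N$ nodes have a color at distance more than $k$ from $x_0$.
\end{lemma}

\begin{proof}
We may assume $\zeta\le\gamma/64$, since otherwise the statement holds with a large $C$. Put $\theta=\gamma/(4d)$.

Suppose that an arc carries a set $S$ of at most $N/2$ nodes. By \eqref{eq:arc} and (P1), $b(S)\ge\gamma|S|/4-\zeta N$. Each edge counted by $b(S)$ starts at a node that has an end color of the arc. Removing the end colors therefore leaves at most $(1-\theta)|S|+\zeta N/d$ nodes. After $k$ such removals, the number of nodes left is at most
\begin{equation}\label{eq:peel}
(1-\theta)^kN/2+4\zeta N/\gamma .
\end{equation}

Choose $k_0$ with $(1-\theta)^{k_0}\le1/8$. By averaging, some color $y$ has at most $(2k_0+1)N/q\le N/4$ nodes within color distance $k_0$. Let $x_0$ be a median of the colors along the path $\mathbb Z_q\setminus\{y\}$. Each of the at most two arcs strictly between $y$ and $x_0$ then carries at most $N/2$ nodes.

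By \eqref{eq:peel}, at most $N/4$ nodes have colors farther than $k_0$ from both $y$ and $x_0$. So the arc of colors farther than $k_0$ from $x_0$ carries at most $N/2$ nodes. Applying \eqref{eq:peel} to this arc proves the lemma.
\end{proof}

\section{Results for Random Regular Graphs}

\subsection{Phase Diagram}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The two phases.} Put $C_1=d(2d+5)/c_0$ and $x_*=1-C_1/L$. For large $q$ we have $x_*>0.95$ and $\beta_-\ge L/d$. If $\beta\le\beta_++1$, then $m\beta-L+d+1\le2d+4$. Therefore \eqref{eq:W} gives
\begin{equation}\label{eq:gap}
W_x\le Z_0\,e^{-xN+o(N)}
\end{equation}
in each of two cases: when $\beta\le\beta_-$, and when $\beta\le\beta_++1$ and $x\le x_*$.

Write $\widetilde Z=Y+X$, where $Y=\sum_{x\le x_*}W_x$ and $X=\sum_{x>x_*}W_x$. By \eqref{eq:gap} and the lower bound on $W_0$,
\begin{equation}\label{eq:Y}
Y=Z_0\,e^{o(N)}\qquad(0\le\beta\le\beta_++1).
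\end{equation}
Both $X$ and $Y$ are polynomials in $w$ with nonnegative coefficients. A spanning tree contributes to $X$, so $X>0$ for $w>0$.

\emph{The crossing point.} At $\beta_-$ we have $X/Y\le e^{-N/2}$, by \eqref{eq:gap}. At $\beta_+$, a maximum cut colored with $0$ and $1$ gives $\widetilde Z\ge e^{\beta_+M}=q^Ne^{3N}$, while $Z_0\le q^Ne^N$ by \eqref{eq:z}. So $X/Y\ge e^N$ at $\beta_+$.

Every $F$ counted in $X$ has at least $|S(F)|-o(N)\ge0.9N$ edges. Hence $\mathrm d\log X/\mathrm d\log w\ge0.9N$. The function $\log Y$ is convex in $\log w$, and replacing $w$ by $ew$ increases $\beta$ by at most one. For $0<\beta\le\beta_+$, \eqref{eq:Y} and \eqref{eq:z} thus give
\[
\frac{\mathrm d\log Y}{\mathrm d\log w}\le\log\frac{Y(ew)}{Y(w)}\le(e-1)z|E|+o(N)\le0.1N .
\]
Since $\mathrm d\log w/\mathrm d\beta\ge1$, we conclude that
\begin{equation}\label{eq:slope}
\frac{\mathrm d}{\mathrm d\beta}\log\frac XY\ge\frac N2\qquad(0<\beta\le\beta_+).
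\end{equation}
Define $\beta_c$ as the unique point of $(\beta_-,\beta_+)$ at which $X=Y$. It lies within $C$ of $L/m$.

\emph{Part (a).} For $\beta\le\beta_c$ we have $Y\le\widetilde Z\le2Y$, so \eqref{eq:Y} gives the free entropy.

Now let $\beta\le\beta_c-\eta$. By \eqref{eq:gap} and \eqref{eq:slope}, $|S(F)|=o(N)$ with probability $1-o(1)$. Given $F$, its components are colored independently, each with a law invariant under rotation of the colors. The number of nodes of any one color then has conditional mean $N/q$ and conditional variance at most $N\max(|S(F)|,\sqrt N)$. Chebyshev's inequality gives the color frequencies.

For the satisfied edges, put $\alpha=de^{\beta_+}/q$, which is at most $Cq^{-1/7}$. We have $\mathrm d\log Z_0/\mathrm d\beta\le\alpha N$ on $[0,\beta_+]$. Therefore
\[
\mu_\beta(A\ge2\alpha N)\le e^{-2\eta\alpha N}\,\frac{\widetilde Z(\beta+\eta)}{\widetilde Z(\beta)}\le e^{-\eta\alpha N+o(N)}.
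\]

\emph{Part (b).} The quantity $N^{-1}\log Z+\beta e_q$ is nonnegative and nonincreasing in $\beta$. Since $e_q\le d/2-m$, its value at $\beta_c$ is at most
\[
L-m\beta_c+\frac d2\log(1+z)+o(1)\le C .
\]

Now let $\beta\ge\beta_c+\eta$ and put $\beta'=\min(\beta,\beta_+)$. At $\beta'$ the ratio $X/Y$ is exponentially large. So, with $\mu_{\beta'}$-probability $1-o(1)$, the coloring satisfies some $F$ with $|S(F)|>x_*N$. Such an $F$ has at most $C_1N/L+o(N)$ components. The number of colorings that satisfy some such $F$ is thus at most
\[
2^{|E|}\,2^N\,q^{C_1N/L+o(N)}\le e^{C_2N},
\]
where $C_2$ depends only on $d$. Those among them with $A(s)\le M-(C_2+1)N/\beta'$ have total weight at most $e^{\beta'M-N}\le e^{-N}\widetilde Z(\beta')$.

Since $\beta'\ge L/d$, we get $\mu_{\beta'}(A\ge M-CN/L)=1-o(1)$. The same holds at $\beta$, because $A$ is stochastically increasing in the inverse temperature. The upper bound on $A$ follows from \eqref{eq:trivial}. Lemma~\ref{lem:loc} with $\zeta=C/L$ gives the statement about the colors.
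\end{proof}

\subsection{Comparison with the Replica Symmetric Solution}\label{sec:RS}

The RS solution of \cite{SGZ} considers the fixed points of belief propagation that are the same on all edges, and selects the one with the largest Bethe free entropy. For a symmetric probability distribution $\nu$ on $\mathbb Z_q^2$ with marginal $\nu_1$, put
\[
\mathcal B(\nu)=\frac d2\Big[H(\nu)-\beta\,\nu\{(x,y):x-y\ne\pm1\}\Big]-(d-1)H(\nu_1),
\]
where $H$ is the entropy. It is standard that the maximum of $\mathcal B$ is the Bethe free entropy of such a fixed point \cite{DMSS}. Indeed, a maximizer has full support, and its Lagrange condition is the fixed point equation for messages proportional to $\nu_1^{(d-1)/d}$.

The uniform distribution on $\{(0,1),(1,0)\}$ gives $\max\mathcal B\ge(1-d/2)\log2$ at every $\beta$. At $\beta=2L/d+1$ we have
\[
\phi_{\rm para}=-\frac d2+\frac d2\log(1+z)<\Big(1-\frac d2\Big)\log2
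\]
for large $q$, and $\phi_{\rm para}$ decreases with $\beta$. So the RS solution rejects the paramagnet for all $\beta\ge2L/d+1$.

By Theorem~\ref{thm:main}, the paramagnet is nevertheless exact on the whole interval $[2L/d+1,\beta_c]$. This interval has length $(1/m-2/d)L+O(1)$, which by (P1) is at least $cL$ for large $q$. On it, the true free energy is given by a fixed point that does not maximize the Bethe free entropy.

\subsection{Ground State Energy for an Odd Number of Colors}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
\emph{Upper bound.} By adjusting $C_\varepsilon$ we may assume that $q$ is large in terms of $d$ and $\varepsilon$. A ground state has $A(s)=M+\Delta$, where $\Delta=(e_2-e_q)N\ge0$. Each class contains at least $\Delta$ edges, because deleting it leaves a bipartite graph.

Take $x_0$ from Lemma~\ref{lem:loc} with $\zeta=0$. Let $S_k$ be the set of nodes with colors farther than $k$ from $x_0$. There is $k_1=k_1(d,\varepsilon)$ such that (P3) applies to $S_k$ for all $k\ge k_1$. Every satisfied edge leaving $S_k$ lies inside $S_{k-1}$. For $k_1<k\le(q-3)/2$, \eqref{eq:arc} therefore gives
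\[
|E(S_{k-1})|\ge|E(S_k)|+\tfrac12\,\partial S_k=\frac d2|S_k|\ge\frac{d}{2(1+\varepsilon)}\,|E(S_k)|.
\]
The set $S_{(q-3)/2}$ consists of the nodes of two consecutive colors, so it spans at least $\Delta$ edges. Hence
\[
\Delta\le|E|\,\big(2(1+\varepsilon)/d\big)^{(q-3)/2-k_1},
\]
which implies the upper bound.

\emph{Lower bound.} We repair well-separated edges of a two-coloring by winding around the cycle, as in the construction of Frieze and Pegden \cite{FP}.

Let $(V_0,V_1)$ be a maximum cut, and let $G_0$ be the bipartite graph of its cut edges. By (P1) we may assume that $V_0$ spans at least $\gamma N/8$ edges. Discard the $o(N)$ of them that lie on a cycle of length at most $q$. From the rest, greedily select edges $u_jv_j$ at mutual distance at least $q-2$ in $G$. Each selection excludes at most
\[
1+2\sum_{i=1}^{q-2}(d-1)^i\le(d-1)^q
\]
edges. So at least $(\gamma/10)(d-1)^{-q}N$ edges are selected.

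Let $\rho(v)$ be the distance in $G_0$ from $v$ to the set of all $u_j$. When finite, it is even on $V_0$ and odd on $V_1$. Define
\[
s_v=\min(\rho(v),q-1)\quad(v\in V_0),\qquad s_v=\min(\rho(v),q-2)\quad(v\in V_1).
\]
As $q$ is odd, this coloring satisfies every edge of $G_0$. By the choice of the selected edges, $\rho(v_j)\ge q-2$, and then $\rho(v_j)\ge q-1$ by parity. So $u_j$ and $v_j$ have colors $0$ and $q-1$, and every selected edge is satisfied too.
\end{proof}

\subsection{Consequences for Annealing}

\begin{proof}[Proof of Theorem~\ref{thm:SA}]
Put $\beta_0=0$. The probability of being at $s$ after $t$ steps is at most $q^{-N}e^{\beta_tA(s)}$. This holds at $t=0$. It is preserved by raising $\beta$, because $A\ge0$, and by a step that preserves the Gibbs measure.

By (P3), choose $0<\delta\le\varepsilon$ such that $|E(S)|\le(1+\varepsilon/2)|S|$ whenever $|S|\le2\delta N$. Let $F$ be a set of $j\le\delta N$ edges. Apply this bound to each component of $F$ that contains a cycle. By (P2) there are $o(N)$ of these, so $F$ contains a forest with at least $(1-\varepsilon/2)j-o(N)$ edges. Hence
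\[
h(F)\le q^N\,2^j\,q^{-(1-\varepsilon/2)j}\,e^{o(N)}.
\]
For $\delta N/2\le j\le\delta N$, the probability that $A=j$ at any given time is therefore at most
\[
\binom{|E|}{j}\big(2q^{-\varepsilon/2}\big)^je^{o(N)}\le\Big(\frac{2ed}{\delta}\,q^{-\varepsilon/2}\Big)^je^{o(N)}\le e^{-\delta N/2+o(N)},
\]
once $q$ is large.

At time zero $\E A=dN/q\le\delta N/4$. By the bounded differences inequality, $A<\delta N/2$ at that time except with exponentially small probability. One step changes $A$ by at most $d$, so $A$ cannot exceed $\delta N$ without first visiting $[\delta N/2,\delta N]$. A union bound over $e^{aN}$ steps, with $a$ small, completes the proof.
\end{proof}

\section{Conclusion}

For many colors, circular coloring of a random regular graph passes in one jump from an exact paramagnet to a phase that nearly solves the maximum cut problem. The jump occurs when the energy gain $\beta m$ matches the entropy $\log q$. The replica symmetric solution overestimates this gain as $\beta d/2$, and so orders too early.

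Several questions remain. Our $q_0$ is large and we have not estimated it, so we do not locate the change from second to first order predicted in \cite{SGZ}. We have not proved that $\beta_c(G,q)$ converges as $N\to\infty$, nor identified the type of replica symmetry breaking in the ordered phase. Finally, Theorem~\ref{thm:gs} places the exponential decay rate of $e_2-e_q$ between $\frac12\log(d/2)$ and $\log(d-1)$, and its exact value is open.

\end{document}
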